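\documentclass[12pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,booktabs}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\AF}{\mathit{AF}}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cS}{\mathsf{S}}
\newcommand{\cB}{\mathsf{B}}
\newcommand{\cM}{\mathsf{M}}
\newcommand{\cV}{\mathsf{V}}
\newcommand{\cP}{\mathsf{P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sce}{sc}
\DeclareMathOperator{\bal}{bal}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\vet}{vet}
\DeclareMathOperator{\pro}{prod}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Which Argumentation Frameworks Admit\\ Anonymous and Systematic Judgment Aggregation?}
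\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Awad, Booth, Tohm\'e and Rahwan exhibited argumentation frameworks whose complete labellings cannot be aggregated in an anonymous, weakly systematic and collectively rational way. One example concerns unanimous operators and an even number $n$ of agents. The other concerns supportive operators that may ignore tied profiles, with $n$ divisible by three. We determine all finite frameworks on which these postulates can be met, with either unanimity or supportiveness. The characterisation uses five explicit voting rules for two or three agents and depends on $n$ only through its parity. It holds for every $n\ge2$ when all profiles must be aggregated. When tied profiles may be ignored, it holds for $n=7$ and $n\ge9$, and fails for every other $n\ge2$. The conditions in it are coNP-complete to decide. We also give a framework with eight arguments on which, for every $n\ge3$, independence and collective rationality alone force an operator on the tie-free profiles to be constant or dictatorial.
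\end{abstract}

\section{Introduction}

In Dung's model of argumentation \cite{dung}, a debate is a directed graph whose arcs record which arguments defeat which. A coherent position in the debate is a \emph{complete labelling} \cite{caminada}, which marks each argument as accepted, rejected or undecided. The members of a group may hold different coherent positions, and it is natural for them to settle the matter by voting on each argument. Whether the result is again coherent depends on the graph, on the voting rule and on the size of the group.

\begin{example}[Two Diagnoses]\label{ex:intro}
A panel of doctors considers two incompatible diagnoses $a$ and $b$. Each of them defeats the argument $c$ for discharging the patient. A doctor can accept $a$ and reject the rest, accept $b$ and reject the rest, or leave all three undecided. If the panel splits evenly between the diagnoses, everybody rejects $c$, but a rule that treats doctors alike and arguments alike cannot accept either reason for doing so. An odd panel has a way out: it can leave an argument undecided whenever some member does, and follow the majority otherwise.
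\end{example}

Awad, Booth, Tohm\'e and Rahwan \cite{abtr} proved two impossibility theorems for operators that satisfy \emph{Weak Systematicity}, \emph{Anonymity} and \emph{Collective Rationality}. Their Theorem~3 uses the graph of Example~\ref{ex:intro} to rule out \emph{Universal Domain} together with \emph{Unanimity} when the number $n$ of agents is even. Their Theorem~4 uses a graph with five arguments to rule out \emph{No-Tie Universal Domain} together with \emph{Supportiveness} when $n$ is divisible by three. Each theorem concerns one graph and some group sizes, which leaves the following question.

\begin{quote}
\emph{For which frameworks and which numbers of agents are these postulates incompatible, and how many of the postulates does an impossibility need?}
\end{quote}

This paper makes three contributions. The first is a characterisation, for all finite frameworks, of when the postulates can be met (Theorem~\ref{thm:main}). It covers either domain postulate combined with either \emph{Unanimity} or \emph{Supportiveness}. It holds for all $n\ge2$ under \emph{Universal Domain}, and for $n=7$ and all $n\ge9$ under \emph{No-Tie Universal Domain}. In these ranges, if any operator meets the postulates, then one of five explicit rules does. Moreover, the question is decided by profiles of at most three labellings and by the parity of $n$.

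The second contribution is an impossibility theorem with far fewer hypotheses (Theorem~\ref{thm:arrow}). On one framework with eight arguments, and for every $n\ge3$, an operator satisfying \emph{No-Tie Universal Domain}, \emph{Independence} and \emph{Collective Rationality} is constant or dictatorial on the tie-free profiles. Compared with \cite[Theorem~4]{abtr}, this removes the divisibility condition. It also weakens \emph{Weak Systematicity} to \emph{Independence}, \emph{Anonymity} to the absence of a dictator, and \emph{Supportiveness} to non-constancy.

The third contribution is to show that the characterisation is tight. None of the five rules can be omitted, each excluded group size is a true exception, and the conditions are coNP-complete to decide.

Sections~\ref{sec:background} and~\ref{sec:postulates} fix the setting, and Section~\ref{sec:rules} introduces the five rules. Sections~\ref{sec:main}, \ref{sec:arrow} and~\ref{sec:tight} contain the three contributions in turn. Related work is discussed in Section~\ref{sec:discussion}.

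\section{Background}\label{sec:background}

We write the labels $\mathtt{in}$, $\mathtt{undec}$ and $\mathtt{out}$ as $1$, $0$ and $-1$. The usual conditions on a complete labelling then become one equation.

\begin{definition}[Framework, complete labelling]
An \emph{argumentation framework} $\AF=\langle\calA,\rightharpoonup\rangle$ consists of a finite set of arguments and a binary \emph{defeat} relation on it. A \emph{labelling} is a map $L:\calA\to\{-1,0,1\}$. It \emph{accepts} $a$ if $L(a)=1$ and \emph{rejects} $a$ if $L(a)=-1$. It is \emph{complete} if
\begin{equation}\label{eq:complete}
L(a)=-\max\{L(b): b\rightharpoonup a\}\qquad\text{for all }a\in\calA,
\end{equation}
where $\max\emptyset=-1$.
\end{definition}

A complete labelling that accepts $a$ rejects every argument that defeats $a$ or is defeated by $a$. We need one standard fact \cite{dung,caminada}: every framework has a complete labelling $G$, the \emph{grounded} labelling, such that all complete labellings agree with $G$ wherever $G$ is non-zero. We write $\zero$ for the labelling that leaves everything undecided.

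\begin{definition}[Reduced, contested, synchronous]
A framework is \emph{reduced} if $\zero$ is complete. It is \emph{contested} if some argument is accepted by one complete labelling and rejected by another. It is \emph{synchronous} if, in every complete labelling, any two defeaters of the same argument have the same label.
\end{definition}

In a reduced framework every argument has a defeater. Hence every complete labelling other than $\zero$ accepts some argument and rejects some argument.

\section{Aggregation Operators and Their Postulates}\label{sec:postulates}

Let $\Ag=\{1,\dots,n\}$ be the set of agents. A \emph{profile} is a tuple $\calL=(L_1,\dots,L_n)$ of complete labellings, and its \emph{column} at $a$ is $\calL(a)=(L_1(a),\dots,L_n(a))$. The profile is \emph{tie-free} if every column has a unique most frequent label. An \emph{operator} $F$ is a partial map from profiles to labellings. The postulates below are those of \cite{abtr}. All but the first two quantify over the profiles on which $F$ is defined.

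\begin{quote}
\textbf{Universal Domain.} $F$ is defined on all profiles.

\textbf{No-Tie Universal Domain.} $F$ is defined on all tie-free profiles.

\textbf{Collective Rationality.} $F(\calL)$ is complete.

\textbf{Anonymity.} Permuting the agents does not change $F(\calL)$.

\textbf{Independence.} If $\calL(a)=\calL'(a)$, then $[F(\calL)](a)=[F(\calL')](a)$.

\textbf{Weak Systematicity.} If $\calL(a)=\calL'(b)$, then $[F(\calL)](a)=[F(\calL')](b)$.

\textbf{Unanimity.} $F(L,\dots,L)=L$.

\textbf{Supportiveness.} The label $[F(\calL)](a)$ occurs in $\calL(a)$.
\end{quote}

\emph{Supportiveness} implies \emph{Unanimity}, and \emph{Weak Systematicity} implies \emph{Independence}. We speak of the \emph{universal case} or the \emph{no-tie case} according to which domain postulate is assumed. In the no-tie case we always restrict $F$ to the tie-free profiles. This restriction keeps each of the last six postulates.

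\section{Five Argument-Wise Rules}\label{sec:rules}

A \emph{rule} is a function $g:\{-1,0,1\}^k\to\{-1,0,1\}$. It is \emph{odd} if $g(-x)=-g(x)$ for all $x$. We apply rules to labellings argument by argument, and say that $g$ \emph{preserves} $\AF$ if $g(L_1,\dots,L_k)$ is complete whenever $L_1,\dots,L_k$ are. The rules that preserve $\AF$ are closed under composition and under permuting or identifying variables. If $\AF$ is reduced, they are also closed under substituting $0$ for a variable. This last operation drives our proofs, and the next lemma makes it available for every framework.

\begin{lemma}\label{lem:reduce}
Let $\AF^\circ$ be the subframework induced by the arguments $a$ with $G(a)=0$. Restriction is a bijection from the complete labellings of $\AF$ to those of $\AF^\circ$, and $\AF^\circ$ is reduced. A rule with $g(c,\dots,c)=c$ for all $c$ preserves $\AF$ if and only if it preserves $\AF^\circ$.
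\end{lemma}
\begin{proof}
Let $L$ be any labelling that agrees with $G$ outside $\AF^\circ$. If $G(a)=1$, then $L$ rejects all defeaters of $a$, and if $G(a)=-1$, then $L$ accepts one of them. So \eqref{eq:complete} holds at these arguments. If $G(a)=0$, then the defeaters of $a$ outside $\AF^\circ$ have label $-1$ and do not affect the maximum in \eqref{eq:complete}. Thus $L$ is complete if and only if its restriction is. All complete labellings of $\AF$ agree with $G$ outside $\AF^\circ$, and $G$ restricts to $\zero$. The three claims follow.
\end{proof}

Columns outside $\AF^\circ$ are constant. Hence the bijection respects tie-freeness, and $\AF$ is contested if and only if $\AF^\circ$ is.

\begin{definition}[The five rules]
For $x\in\{-1,0,1\}^n$ we define:
\begin{itemize}
\item the \emph{sceptical rule}: $\sce_n(x)=x_1$ if all $x_i$ are equal, and $0$ otherwise;
\item the \emph{balance rule}: $\bal_n(x)=\sgn(x_1+\dots+x_n)$;
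\item the \emph{majority rule}: $\maj_n(x)$ is the label that occurs more than $n/2$ times, or $0$ if there is none;
\item the \emph{veto rule}: $\vet_n(x)=0$ if some $x_i=0$, and $\vet_n(x)=\bal_n(x)$ otherwise;
\item the \emph{product rule}, for odd $n$: $\pro_n(x)=x_1x_2\cdots x_n$.
\end{itemize}
Let $\cS$, $\cB$, $\cM$, $\cV$ and $\cP$ be the classes of frameworks preserved by $\sce_2$, $\bal_2$, $\maj_3$, $\vet_3$ and $\pro_3$, respectively.
\end{definition}

For odd $n$, the rule $\maj_n$ returns the median vote. We also use the auxiliary rule
\[
e(x,y)=x\,|y|=\vet_3(x,x,y)=\pro_3(x,y,y),
\]
which preserves every framework in $\cV\cup\cP$. Since $\sce_2(x,y)=\maj_3(x,y,0)$, Lemma~\ref{lem:reduce} gives $\cM\subseteq\cS$. In an uncontested framework no column contains both $1$ and $-1$. On such columns $e$ agrees with $\sce_2$, while $\vet_3$ and $\pro_3$ agree with $\sce_2(x,\sce_2(y,z))$. Therefore
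\begin{equation}\label{eq:uncontested}
\text{for uncontested $\AF$:}\qquad
\AF\in\cS\iff\AF\in\cV\iff\AF\in\cP\iff e\text{ preserves }\AF.
\end{equation}

The classes are defined with two or three agents, but they provide operators for larger groups. The identities needed for this are known in clone theory (see \cite{post} for majority and \cite{bradymui} for the balance rule). We include their proofs.

\begin{proposition}\label{prop:scale}
Let $n\ge2$.
\begin{enumerate}
\item If $\AF$ is in $\cS$, $\cB$ or $\cM$, then it is preserved by $\sce_n$, $\bal_n$ or $\maj_n$, respectively.
\item If $n$ is odd and $\AF$ is in $\cV$ or $\cP$, then it is preserved by $\vet_n$ or $\pro_n$, respectively.
\item If $n$ is even and $\AF\in\cV$, then $\vet_n$ maps tie-free profiles to complete labellings.
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:reduce} we may assume that $\AF$ is reduced. The rules $\sce_n$ and $\pro_n$ are obtained by iterating $\sce_2$ and $\pro_3$.

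For the balance rule, let $n\ge3$ and $s=\sum_i x_i$. Put $y_i=\sgn(s-x_i)$, which is $\bal_{n-1}$ applied to $x$ without its $i$th entry. By induction it suffices to show
\[
\bal_n(x)=\bal_2\bigl(y_1,\bal_{n-1}(y_2,\dots,y_n)\bigr).
\]
If $s=0$, then $y=-x$ has sum $0$, and the right side is $\bal_2(y_1,-y_1)=0$. If $s>0$, then all $y_i\ge0$. They are not all $0$, as this would give $s=ns$. So the right side is $1$. The case $s<0$ is symmetric.

Next, let $\mu$ be ternary Boolean majority. A monotone self-dual Boolean function of at most two variables is a projection. One of three or more variables satisfies
\[
\phi(x,y,z,\dots)=\mu\bigl(\phi(y,y,z,\dots),\ \phi(x,z,z,\dots),\ \phi(x,y,x,\dots)\bigr).
\]
Indeed, unless $x=y=z$, one of the three substitutions raises the input, one lowers it, and one leaves it unchanged. By induction, Boolean majority of an odd number $n$ of variables is a term in $\mu$, and every variable must occur in this term. Replacing $\mu$ by $\maj_3$ yields $\maj_n$, because medians commute with the threshold maps from $\{-1,0,1\}$ to $\{0,1\}$. Replacing $\mu$ by $\vet_3$ yields $\vet_n$, because a zero input propagates to the output.

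Finally, let $n$ be even. Then $\maj_n(x)=\maj_{n+1}(x,0)$. A tie-free column without zeros has $|s|\ge2$, so $\vet_n(x)=\vet_{n+1}(x,x_1)$ on all tie-free columns.
\end{proof}

The class $\cS$ has a useful description in terms of defeaters. Call a defeater $b$ of $a$ a \emph{key defeater} if every complete labelling that rejects $a$ accepts $b$.

\begin{proposition}\label{prop:key}
$\AF\in\cS$ if and only if every argument that is rejected by some complete labelling has a key defeater.
\end{proposition}
\begin{proof}
Let $\AF\in\cS$, and apply the sceptical rule to all complete labellings that reject $a$. The result is complete and rejects $a$. So it accepts a defeater of $a$, which is then a key defeater.

Conversely, let $K=\sce_2(L,L')$ with $L,L'$ complete. Then $K$ accepts $a$ if and only if both $L$ and $L'$ reject all defeaters of $a$, that is, if and only if $K$ does. Given key defeaters, $K$ rejects $a$ if and only if $L$ and $L'$ accept a common defeater of $a$, that is, if and only if $K$ accepts a defeater of $a$. Hence $K$ is complete.
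\end{proof}

\section{The Frameworks That Admit Good Aggregation Operators}\label{sec:main}

We now show that no other rules are needed. We first draw three consequences from equation \eqref{eq:complete}, and then apply them to rules obtained from an arbitrary operator.

\subsection{Rules That Preserve a Framework}

The postulates do not ask for symmetry between acceptance and rejection. The first lemma shows that the framework imposes it.

\begin{lemma}\label{lem:odd}
Let $\AF$ be reduced and not synchronous, and let the $k$-ary rule $g$ preserve $\AF$, with $g(0,\dots,0)=0$. Then $g(x)\in\{0,1\}$ and $g(-x)=-g(x)$ for all $x\in\{0,1\}^k$. If $\AF$ is contested, then $g$ is odd.
\end{lemma}
\begin{proof}
Let $x\in\{0,1\}^k$ and let $L$ be complete. Then $L^x=g(x_1L,\dots,x_kL)$ is complete. It has the label $g(x)$, $0$ or $g(-x)$ where $L$ has the label $1$, $0$ or $-1$. As $\AF$ is not synchronous, we can choose $L\ne\zero$. Equation \eqref{eq:complete} for $L^x$, at an argument accepted by this $L$, gives $g(x)=-g(-x)$. Hence $L^x=g(x)L$ for every complete $L$.

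Suppose that $g(x)=-1$. Then $-L$ is complete whenever $L$ is. Comparing \eqref{eq:complete} for $L$ and $-L$ gives $\max_{b\rightharpoonup a}L(b)=\min_{b\rightharpoonup a}L(b)$ for all $a$. So $\AF$ is synchronous, a contradiction.

Now let $L(a)=1$ and $L'(a)=-1$ with $L,L'$ complete, and let $x\in\{-1,0,1\}^k$. Replace the entries $1$, $0$, $-1$ of $x$ by $L$, $\zero$, $L'$. The resulting tuple has column $x$ at $a$. The defeaters of $a$ that $L'$ accepts have column $-x$, and there is at least one. The other defeaters have columns in $\{0,-1\}^k$, on which $g\le0$. So \eqref{eq:complete} gives $g(x)=-1\iff g(-x)=1$. Applying this to both $x$ and $-x$ shows that $g$ is odd.
\end{proof}

The second lemma deals with a rule under which two decided votes cancel, even if they agree.

\begin{lemma}\label{lem:split}
Let $g(x,0)=g(0,x)=x$ for all $x$, and let $g(x,y)=0$ whenever $xy\ne0$. If $g$ preserves a reduced framework, then so does $e$.
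\end{lemma}
\begin{proof}
Let $L,L'$ be complete. Then so are $D=g(L,L')$ and $E=g(L,D)$. If $L(a)\ne0$, then
\[
(D(a),E(a))=\begin{cases}(L(a),0)&\text{if }L'(a)=0,\\ (0,L(a))&\text{if }L'(a)\ne0.\end{cases}
\]
Suppose that $a$ and $b$ are joined by a defeat in either direction, with $L(a)=1$ and $L(b)=-1$. One of $D,E$ accepts $a$, and the same one must reject $b$. Therefore
\begin{equation}\label{eq:split}
L'(a)=0\iff L'(b)=0.
\end{equation}

We check \eqref{eq:complete} for $K=e(L,L')$, which arises from $L$ by changing some labels to $0$. If $L(a)=0$, then the largest label of a defeater of $a$ is $0$ under $L$, and it remains $0$ under $K$.

Let $L(a)\ne0$, and call a defeater $b$ of $a$ \emph{opposed} if $L(b)=-L(a)$. There is at least one opposed defeater. Other defeaters exist only if $L(a)=-1$, and their labels are at most $0$ under both $L$ and $K$. If $L'(a)\ne0$, then by \eqref{eq:split} the argument $a$ and its opposed defeaters all keep their labels in $K$. If $L'(a)=0$, then by \eqref{eq:split} they all receive the label $0$. In both cases \eqref{eq:complete} holds at $a$.
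\end{proof}

The third lemma lets us pass from the sceptical rule, which is not supportive, to the majority rule.

\begin{lemma}\label{lem:median}
Let $\AF\in\cS$ be reduced. Suppose that it is preserved by an odd ternary rule $t$ such that $t(1,0,0)=0$, and $t(x)=1$ for all $x\in\{0,1\}^3$ with at least two ones. Then $\AF\in\cM$.
\end{lemma}
\begin{proof}
Suppose that $L_1,L_2,L_3$ are complete and that $K=\maj_3(L_1,L_2,L_3)$ violates \eqref{eq:complete} at $a$. Put $m_i=-L_i(a)=\max_{b\rightharpoonup a}L_i(b)$, and let $m=-K(a)$ be the median of the $m_i$. The median is monotone, so $K(b)\le m$ for every defeater $b$ of $a$. The violation means that all these inequalities are strict, so $m\ne-1$. If $m=1$, then two of the $L_i$ reject $a$, and $K$ accepts a key defeater of $a$ (Proposition~\ref{prop:key}), contradicting strictness. Hence $m=0$, and every defeater of $a$ is rejected by at least two of the $L_i$.

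\emph{Case 1: no $m_i$ equals $1$.} Renumber so that $m_2=m_3=0$. The column at $a$ is $(1,0,0)$ or $(0,0,0)$, so $t$ gives it the label $0$. The column at each defeater lies in $\{0,-1\}^3$ and has at least two entries $-1$, so $t$ gives it the label $-1$. Thus $t(L_1,L_2,L_3)$ is not complete, a contradiction.

\emph{Case 2: some $m_i$ equals $1$.} Renumber so that $m_1=1$ and $m_2=0$, and let $b$ be a key defeater of $a$. Then $L_1(b)=1$, and hence $L_2(b)=-1$. Given $x\in\{-1,0,1\}^3$, replace its entries $1$, $0$, $-1$ by $L_1$, $\zero$, $L_2$. The column at $b$ is $x$. The column at $a$ is $-x^+$, where $x_i^+=\max(x_i,0)$. A complete labelling accepts $b$ if and only if it rejects $a$. As $t$ is odd and preserves $\AF$, we get
\[
t(x)=1\iff t(x^+)=1 .
\]
So $t(x)=1$ whenever $x$ has at least two entries $1$. By oddness, $t(x)=-1$ whenever $x$ has at least two entries $-1$. If $x$ has at most one entry $1$, change all its zeros to $-1$. This leaves $x^+$ unchanged and gives a vector on which $t=-1$, so $t(x)\ne1$. By oddness again, $t=\maj_3$. Then $K$ is complete, a contradiction.
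\end{proof}

\subsection{From an Operator to a Rule}\label{sec:extract}

Throughout this subsection, $\AF$ is reduced and not synchronous, and $F$ satisfies \emph{Weak Systematicity}, \emph{Anonymity}, \emph{Collective Rationality} and \emph{Unanimity}. We are either in the universal case with $n\ge2$, or in the no-tie case with $n=7$ or $n\ge9$.

There is a rule $f$ with $[F(\calL)](a)=f(\calL(a))$. We set $f(x)=0$ if $x$ is not a column of any profile in the domain. Then $f$ is symmetric. Each of the three labels occurs in some complete labelling, so $f(c,\dots,c)=c$ for all $c$. We write $x^{[i]}$ for $i$ copies of $x$.

Consider triples $(i,j,k)$ of non-negative integers with sum $n$. In the universal case we call all of them \emph{safe}. In the no-tie case a triple is \emph{safe} if it has a unique largest entry and no entry equals $n/2$. If the agents vote in three unanimous blocks whose sizes form a safe triple, then the profile lies in the domain. So, for a safe triple with $i,j\ge1$, the rules
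\[
t_{ij}(x,y,z)=f\bigl(x^{[i]},y^{[j]},z^{[k]}\bigr)
\qquad\text{and}\qquad
g_{ij}(x,y)=t_{ij}(x,y,0)
\]
preserve $\AF$. By Lemma~\ref{lem:odd}, they take values in $\{0,1\}$ on inputs from $\{0,1\}$, and they are odd if $\AF$ is contested. The rule $g_{ij}$ is odd for uncontested $\AF$ as well, because then $g_{ij}(1,-1)=g_{ij}(-1,1)=0$ by our convention on $f$.

\begin{lemma}\label{lem:three}
Either $e$ preserves $\AF$, or $\AF\in\cS\cup\cB$. If $F$ satisfies Supportiveness and $\AF$ is contested, then either $e$ preserves $\AF$, or $\AF\in\cM\cup\cB$.
\end{lemma}
\begin{proof}
Assume that $e$ does not preserve $\AF$. An odd binary rule with
\begin{equation}\label{eq:and}
g(1,1)=1,\qquad g(1,0)=g(0,1)=0
\end{equation}
is $e(x,y)$, $\sce_2(x,y)$ or $e(y,x)$, according as $g(1,-1)$ is $1$, $0$ or $-1$. So any $g_{ij}$ that satisfies \eqref{eq:and} equals $\sce_2$.

Let $W=\{i: f(1^{[i]},0^{[n-i]})=1\}$. Then $n\in W$ and $0\notin W$. In the no-tie case also $n/2\notin W$, by our convention on $f$. Put $q=\min W$.

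\emph{Case 1: there is a safe triple $(i,n-i,0)$ with $0<i<n$ such that neither $i$ nor $n-i$ is in $W$.} Then $g_{i,n-i}$ satisfies \eqref{eq:and}, so $\AF\in\cS$ and $f(1^{[i]},(-1)^{[n-i]})=0$. If $\AF$ is contested, this column occurs in the domain, and $F$ violates \emph{Supportiveness}. Both claims therefore hold.

\emph{Case 2: $q=1$.} The triple $(1,1,n-2)$ is safe. The rule $g_{11}$ is symmetric and odd, so $g_{11}(1,-1)=0$. Also $g_{11}(x,0)=g_{11}(0,x)=x$. By Lemma~\ref{lem:split} we cannot have $g_{11}(1,1)=0$. Hence $g_{11}(1,1)=1$, which means that $g_{11}=\bal_2$ and $\AF\in\cB$.

\emph{Case 3: neither of the above.} Put $i=\lceil q/2\rceil$, $j=\lfloor q/2\rfloor$ and $k=n-q$, so that $1\le j\le i<q$. We claim that this triple is safe. Only the no-tie case needs an argument. Let $r=\lfloor n/2\rfloor$. The triple $(r+1,n-r-1,0)$ is safe and Case~1 does not apply, so $q\le r+1$. Hence
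\[
j\le i\le\lfloor r/2\rfloor+1<n-r-1\le k .
\]
The strict inequality holds for $n=2r+1$ with $r\ge3$ and for $n=2r$ with $r\ge5$, which is our range of $n$. Thus $k$ is the unique largest entry, and $i,j<n-r-1<n/2$. Finally $k\ne n/2$, since $q\in W$. This proves the claim.

By the minimality of $q$, the rule $g_{ij}$ satisfies \eqref{eq:and}, so $\AF\in\cS$. Suppose now that $\AF$ is contested, so that $t=t_{ij}$ is odd. We have $t(1,0,0)=0$ and $t(1,1,0)=t(1,1,1)=1$. The triples $(i,n-i,0)$ and $(j,n-j,0)$ are safe, and $i,j\notin W$. As Case~1 does not apply, $n-i$ and $n-j$ lie in $W$. This says that $t(0,1,1)=t(1,0,1)=1$. Lemma~\ref{lem:median} gives $\AF\in\cM$.
\end{proof}

It remains to treat frameworks preserved by $e$. There we can remove all disagreement about which arguments are undecided, and what is left is a two-valued problem.

\begin{lemma}\label{lem:veto}
Suppose that $\AF$ is contested and preserved by $e$. Then at least one of the following holds:
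\begin{enumerate}
\item $\AF\in\cS$, and $F$ violates Supportiveness;
\item $n$ is odd and $\AF\in\cV\cup\cP$;
\item $n$ is even, we are in the no-tie case, and $\AF\in\cV$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0<i<n$ with $(i,n-i,0)$ safe, put $h(i)=g_{i,n-i}(1,-1)$. Symmetry of $f$ and oddness of $g_{i,n-i}$ give $h(n-i)=-h(i)$. If some $h(i)$ is $0$, then $F$ violates \emph{Supportiveness}, and
\[
\sce_2(x,y)=e\bigl(e(g_{i,n-i}(x,y),x),y\bigr).
\]
So the first alternative holds. This always happens in the universal case with $n$ even, where $h(n/2)=-h(n/2)$. From now on assume that $h$ takes only the values $\pm1$.

Let $2i+k=n$, where $i,k\ge1$ and neither equals $n/2$. Define $u(x,y,z)=f(x^{[i]},y^{[i]},z^{[k]})$ if $xyz\ne0$, and $u(x,y,z)=0$ otherwise. This rule preserves $\AF$, even if $(i,i,k)$ is not safe. To see this, take complete $L_1,L_2,L_3$. The three labellings $L_s\cdot|L_1L_2L_3|$, for $s=1,2,3$, are complete by repeated use of $e$. Let blocks of $i$, $i$ and $k$ agents submit them. Each column is constant, or splits the agents into one block and the other two. So the profile is tie-free, and its outcome is $u(L_1,L_2,L_3)$.

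The rule $u$ is odd and is determined by $u(1,1,1)=1$ and
\[
u(1,-1,-1)=u(-1,1,-1)=h(i),\qquad u(-1,-1,1)=h(k).
\]
If $h(i)=h(k)=1$, then $u=\pro_3$. If $h(i)=h(k)=-1$, then $u=\vet_3$. If $h(i)=1$ and $h(k)=-1$, then $u(x,y,z)=\vet_3(x,y,-z)$, and so $u(x,y,u(x,y,z))=\vet_3(x,y,z)$. In particular, $h(k)=-1$ always implies $\AF\in\cV$.

Let $n$ be odd. If $h(1)=-1$, take $k=1$ to get $\AF\in\cV$. If $h(1)=1$, take $i=1$ to get $\AF\in\cV\cup\cP$. Let $n$ be even, so that we are in the no-tie case and $n\ge10$. One of $h(2)$ and $h(n-2)$ is $-1$. Taking $(i,k)=(n/2-1,2)$ or $(i,k)=(1,n-2)$ accordingly gives $\AF\in\cV$.
\end{proof}

\subsection{The Characterisation}

We can now prove the main result.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Domain postulate & Further postulate & $n$ odd & $n$ even\\
\midrule
Universal & Unanimity & $\cS\cup\cB\cup\cV\cup\cP$ & $\cS\cup\cB$\\
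Universal & Supportiveness & $\cM\cup\cB\cup\cV\cup\cP$ & uncontested members of $\cS\cup\cB$\\
No-Tie Universal & Unanimity & $\cS\cup\cB\cup\cV\cup\cP$ & $\cS\cup\cB\cup\cV$\\
No-Tie Universal & Supportiveness & $\cM\cup\cB\cup\cV\cup\cP$ & $\cM\cup\cB\cup\cV$\\
\bottomrule
\end{tabular}
\caption{The frameworks that admit a weakly systematic, anonymous and collectively rational operator. The first two rows hold for $n\ge2$, the last two for $n=7$ and $n\ge9$.}\label{tab:main}
\end{table}

\begin{theorem}\label{thm:main}
Let $\AF$ be a finite argumentation framework, and choose a row of Table~\ref{tab:main}. Let $n\ge2$, and for the last two rows let $n=7$ or $n\ge9$. There is an operator for $n$ agents satisfying Weak Systematicity, Anonymity, Collective Rationality and the two postulates of that row if and only if $\AF$ belongs to the class listed in that row for the parity of $n$. In that case the operator can be taken to be one of $\sce_n$, $\bal_n$, $\maj_n$, $\vet_n$ and $\pro_n$, restricted to the tie-free profiles for the last two rows.
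\end{theorem}
\begin{proof}
\emph{Sufficiency.} Each of the five rules defines an operator with \emph{Weak Systematicity}, \emph{Anonymity} and \emph{Unanimity}. Proposition~\ref{prop:scale} gives \emph{Collective Rationality} for the rule of each listed class. It remains to check \emph{Supportiveness} in the second and fourth rows. All five rules return a non-zero label only if somebody votes for it. On a column without zeros, $\pro_n$ never returns $0$, and $\bal_n$, $\maj_n$ and $\vet_n$ return $0$ only if the column is evenly split. This cannot happen if $n$ is odd or the profile is tie-free. In an uncontested framework a column without zeros is constant, so $\sce_n$ and $\bal_n$ are supportive there for every $n$.

\emph{Necessity.} Let $F$ be an operator as described. We first show that in the second row, with $n$ even, $\AF$ is uncontested. Otherwise let $L(a)=1$ and $L'(a)=-1$, and let half of the agents submit each of these complete labellings. The defeaters of $a$ that $L'$ accepts have a column that is a permutation of the column at $a$. They therefore receive the same collective label as $a$. There is at least one such defeater, so this label is not $1$. No agent accepts any other defeater of $a$, so by \emph{Supportiveness} no defeater of $a$ is collectively accepted. Thus the collective label of $a$ is not $-1$ either. This contradicts \emph{Supportiveness} at $a$.

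It remains to place $\AF$ in the listed union of classes. By restriction, $F$ induces an operator on $\AF^\circ$ with the same postulates. So by Lemma~\ref{lem:reduce} we may assume that $\AF$ is reduced. If $\AF$ is synchronous, then $L(a)=-L(b)$ for every complete $L$ and every defeat $b\rightharpoonup a$. Every odd rule then preserves $\AF$, which therefore lies in all five classes.

Otherwise the results of Section~\ref{sec:extract} apply. If $\AF$ is uncontested, then Lemma~\ref{lem:three} and \eqref{eq:uncontested} place it both in $\cS\cup\cB$ and in $\cV\cup\cB$, and hence in every entry of the table. If $\AF$ is contested and not preserved by $e$, then Lemma~\ref{lem:three} places it in $\cS\cup\cB$, and in $\cM\cup\cB$ under \emph{Supportiveness}. If $\AF$ is contested and preserved by $e$, then each alternative of Lemma~\ref{lem:veto} places it in the required entry.
\end{proof}

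In each row the entry for even $n$ is contained in the entry for odd $n$; for the second row this uses \eqref{eq:uncontested}. So only three behaviours are possible.

\begin{corollary}
Fix a finite framework, and require Universal Domain, Weak Systematicity, Anonymity, Collective Rationality, and one of Unanimity and Supportiveness. Then an operator exists for all $n\ge2$, or for exactly the odd $n\ge3$, or for no $n\ge2$.
\end{corollary}

\begin{example}[Two Diagnoses, continued]
The framework of Example~\ref{ex:intro} lies in $\cV$ but not in $\cS\cup\cB$. The first row of Table~\ref{tab:main} thus recovers \cite[Theorem~3]{abtr}, and shows that for this framework the impossibility holds exactly for even $n$.

The framework of \cite[Theorem~4]{abtr} has two mutually defeating pairs $b,b'$ and $c,c'$, and an argument $a$ defeated by $b$ and $c$. Take the complete labellings in which $(b,c)$ has the labels $(1,-1)$, $(-1,1)$ and $(-1,-1)$. On the first two, $\sce_2$ and $\bal_2$ reject $a$ and leave $b,c$ undecided. On all three, $\maj_3$ and $\vet_3$ reject $a,b,c$, while $\pro_3$ accepts them all. So this framework lies in none of the classes. Its impossibility holds for every $n$ covered by Theorem~\ref{thm:main}, even with \emph{Unanimity} in place of \emph{Supportiveness}.
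\end{example}

\section{Impossibility from Independence Alone}\label{sec:arrow}

Theorem~\ref{thm:main} keeps the postulates of \cite{abtr} and lets the framework vary. We now fix one framework and drop most of the postulates. The result also covers the group sizes $3,4,5,6$ and $8$. For $n=2$ the tie-free profiles are just the unanimous ones, so the no-tie case has nothing to aggregate.

Let $\AF^*$ have the arguments $a_1,\dots,a_4$ and $d_1,\dots,d_4$. Any two distinct $a_j$ defeat each other, and $d_j$ is defeated by $a_j$ and by itself. A complete labelling either accepts one $a_j$ and rejects the other three, or leaves all four undecided. It rejects $d_j$ if it accepts $a_j$, and leaves $d_j$ undecided otherwise. So there are five complete labellings: $K_0=\zero$ and, for $1\le j\le4$, the labelling $K_j$ that accepts $a_j$.

\begin{theorem}\label{thm:arrow}
Let $n\ge3$, and let $F$ be an operator for $\AF^*$ satisfying No-Tie Universal Domain, Independence and Collective Rationality. Then either $F$ is constant on the tie-free profiles, or there is an agent $i$ with $F(\calL)=L_i$ for all tie-free $\calL$. Under Universal Domain, the same conclusion holds on all profiles, for every $n\ge2$.
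\end{theorem}
\begin{proof}
Describe a profile by the sets $S_0,\dots,S_4$ of agents who submit $K_0,\dots,K_4$. Below, $j,k,l$ range over $\{1,2,3,4\}$. In the no-tie case, call $S\subseteq\Ag$ \emph{usable} if $|S|\ne n/2$. In the universal case, call every set usable.

The column at $d_j$ is $-1$ on $S_j$ and $0$ elsewhere. So $S_1,\dots,S_4$ are usable in every profile of the domain. Conversely, every profile with $S_0=\emptyset$ and usable $S_1,\dots,S_4$ lies in the domain. We call these profiles \emph{decided}. For usable $S$ and $j\ne k$, let $\calL(j,S,k)$ be the decided profile in which $S$ submits $K_j$ and everybody else submits $K_k$.

The only complete labelling that rejects $d_j$ is $K_j$. By \emph{Independence} and \emph{Collective Rationality}, there are families $\calW_j$ of usable sets such that, throughout the domain,
\begin{equation}\label{eq:winning}
F(\calL)=K_j\iff S_j\in\calW_j .
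\end{equation}
Assume that $F$ is not constant.

\emph{Step 1: no decided profile has the outcome $K_0$.} The only complete labelling that leaves some $a_j$ undecided is $K_0$. So if two profiles share their column at some $a_j$, then both or neither have the outcome $K_0$. A decided profile shares its column at $a_1$ with $\calL(1,S_1,2)$, which shares its column at $a_3$ with $\calL(1,\Ag,2)$. Hence, if one decided profile has the outcome $K_0$, then all do. In that case every $\calW_j$ is empty, and \eqref{eq:winning} makes $F$ constant.

\emph{Step 2: $\emptyset\notin\calW_j$.} Suppose that $\emptyset\in\calW_j$. Let $k\ne j$ and choose $l\notin\{j,k\}$. Every profile $\calL(k,S,l)$ has $S_j=\emptyset$ and thus the outcome $K_j$. Hence $\calW_k$ is empty for all $k\ne j$. By Step~1, every decided profile then has the outcome $K_j$. So $\calW_j$ contains all usable sets, and $F$ is again constant.

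\emph{Step 3: the four families coincide.} By Steps~1 and~2, the outcome of $\calL(j,S,k)$ is $K_j$ or $K_k$. So $S\in\calW_j$ if and only if $\Ag\setminus S\notin\calW_k$. Given $j$ and $l$, choose $k$ different from both to obtain $\calW_j=\calW_l$. Let $w$ be the indicator function of this common family.

\emph{Step 4: there is a dictator.} By the previous steps, the values of $w$ sum to $1$ over any partition of $\Ag$ into at most four usable sets. Complements of usable sets are usable. So if a usable set $S$ is partitioned into two or three usable sets, then $w(S)$ is the sum of their values.

Singletons are usable. We claim that $w(S)=\sum_{i\in S}w(\{i\})$ for all usable $S$, and use induction on $|S|$. Let $|S|\ge2$. If removing one agent leaves a usable set, split off that agent. Otherwise $n\ge4$ and $|S|=n/2+1$. Then we split $S$ into two singletons and a usable set of size $n/2-1$. This proves the claim.

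Since $w(\Ag)=1$, exactly one agent $i$ has $w(\{i\})=1$, and $w(S)=1$ if and only if $i\in S$. By \eqref{eq:winning}, $F(\calL)=K_j$ if and only if $L_i=K_j$, for each $j\in\{1,2,3,4\}$. In the remaining case both labellings are $K_0$.
\end{proof}

A constant operator violates \emph{Unanimity}. A dictatorship violates \emph{Anonymity}, as the profiles $\calL(1,\{i\},2)$ show. So Theorem~\ref{thm:arrow} implies Theorems~3 and~4 of \cite{abtr}, and extends them to all $n\ge2$ and all $n\ge3$, respectively. The self-defeats in $\AF^*$ are not essential. They can be replaced by defeats from one argument of a separate directed three-cycle, whose arguments are always undecided.

\section{Tightness of the Characterisation}\label{sec:tight}

We first show that the group sizes excluded from Theorem~\ref{thm:main} have to be excluded.

\begin{proposition}\label{prop:small}
There is a framework outside $\cS\cup\cB\cup\cM\cup\cV\cup\cP$ on which, for each $n\in\{2,3,4,5,6,8\}$, argument-wise plurality voting satisfies No-Tie Universal Domain, Weak Systematicity, Anonymity, Collective Rationality and Supportiveness.
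\end{proposition}
\begin{proof}
Extend Example~\ref{ex:intro} by self-defeating arguments $d$ and $d'$, with $a\rightharpoonup d$ and $b\rightharpoonup d'$. In the order $(a,b,c,d,d')$, the complete labellings are $\zero$, $L=(1,-1,-1,-1,0)$ and $L'=(-1,1,-1,0,-1)$. Both $\sce_2(L,L')$ and $\bal_2(L,L')$ violate \eqref{eq:complete} at $c$, and $e(L,L')$ violates it at $d$. So the framework lies in none of the five classes.

In a tie-free profile, count the agents who submit each of the three labellings. The columns at $c$, $d$ and $d'$ show that no count equals $n/2$. The column at $a$ shows that there is a unique largest count $m$. If $m<n/2$, then $n\le3m-2\le3\lceil n/2\rceil-5$, which is false for the listed $n$. So more than half of the agents submit the same labelling, and plurality voting returns it. This gives \emph{Collective Rationality}, and the other postulates are immediate.
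\end{proof}

For the remaining results we adapt the standard translation of formulas into frameworks \cite{dt}. Let $\varphi$ be a formula in conjunctive normal form, and add to it the clause $v\vee\neg v$ for each variable $v$. The arguments of $\AF_\varphi$ are the literals and the clauses. Complementary literals defeat each other. Each literal defeats the clauses that contain it. Each clause defeats itself and all literals.

\begin{lemma}\label{lem:cnf}
The complete labellings of $\AF_\varphi$ are $\zero$ and, for each model of $\varphi$, the labelling that accepts the true literals and rejects everything else. We have $\AF_\varphi\in\cV$ if and only if the models are closed under coordinatewise ternary majority, and $\AF_\varphi\in\cP$ if and only if they are closed under $x\oplus y\oplus z$. If $\varphi$ has at least two models, then $\AF_\varphi\notin\cS\cup\cB$.
\end{lemma}
\begin{proof}
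The listed labellings satisfy \eqref{eq:complete}. A complete labelling other than $\zero$ accepts some argument, which must be a literal. So it rejects every clause, and therefore accepts a literal of every clause. Because of the added clauses, it accepts exactly one literal of each variable and rejects the other. It thus comes from a model.

The rules $\vet_3$ and $\pro_3$ return $\zero$ if one of their inputs is $\zero$. Otherwise they reject all clauses and act on the truth values as majority and as $x\oplus y\oplus z$, respectively. Finally, if two models differ at $v$, then $\sce_2$ and $\bal_2$ reject the clause $v\vee\neg v$ without accepting any of its defeaters.
\end{proof}

\begin{proposition}\label{prop:needed}
Each of $\cS$, $\cB$, $\cV$ and $\cP$ contains a framework that lies in none of the other four classes. The class $\cM$ contains a framework outside $\cB\cup\cV\cup\cP$.
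\end{proposition}
\begin{proof}
For $\cV$ take $\AF_\varphi$ with $\varphi=v_1\vee v_2$. For $\cP$ let $\varphi$ express $v_1\oplus v_2\oplus v_3=1$. Both claims follow from Lemma~\ref{lem:cnf} and $\cM\subseteq\cS$.

In the other examples $b,b'$ defeat each other, and so do $x,x'$ and $y,y'$. In addition, $x'$ and $y'$ defeat themselves. Thus $L(b)=-L(b')$ can be any label, while $L(x)=-L(x')$ and $L(y)=-L(y')$ range over $\{0,1\}$.

For $\cB$, take $x,x',y,y'$ and an argument $a$ defeated by $x$ and $y$. The rule $\bal_2$ is odd and acts as the maximum on $\{0,1\}$, so it preserves this framework. The framework is uncontested and $a$ has no key defeater. By Proposition~\ref{prop:key} and \eqref{eq:uncontested}, it lies in no other class.

For $\cS$, take $b,b',x,x'$ and an argument $a$ defeated by $b$ and $x'$. This framework is in $\cS$ by Proposition~\ref{prop:key}, with $b$ as the key defeater of $a$. Write a complete labelling as $(L(b),L(x'))$. Equation \eqref{eq:complete} fails at $a$ when $\bal_2$ is applied to $(-1,0),(0,-1)$, when $\maj_3$ is applied to these and $(-1,-1)$, and when $e$ is applied to $(1,-1),(-1,0)$.

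For $\cM$, take $b,b'$ and an argument $a$ defeated by $b$ and by itself, so that $L(a)=-\max(L(b),0)$. Both $L(a)$ and $L(b')$ are non-increasing functions of $L(b)$, and such functions commute with the median. So the framework is in $\cM$. On the two labellings with $L(b)=1$ and $L(b)=-1$, both $\bal_2$ and $e$ violate \eqref{eq:complete} at $a$.
\end{proof}

Our conditions refer to the complete labellings and not only to the graph. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time test on the graph can replace them.

\begin{theorem}\label{thm:conp}
For each of the eight entries of Table~\ref{tab:main}, deciding whether a given framework belongs to it is coNP-complete.
\end{theorem}
\begin{proof}
Completeness of a labelling can be checked in polynomial time. Non-membership in each of the five classes is witnessed by at most three complete labellings, and being contested is witnessed by two. So the problems are in coNP.

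Given a formula $\psi$ in conjunctive normal form, let $\varphi$ consist of $\psi$ and clauses saying that exactly one of three new variables is true. If $\psi$ is unsatisfiable, then $\zero$ is the only complete labelling of $\AF_\varphi$, which therefore belongs to every entry. Otherwise, extend a model of $\psi$ in the three possible ways. The majority of these three models makes no new variable true, and their sum modulo two makes all three true. By Lemma~\ref{lem:cnf}, $\AF_\varphi$ then belongs to no entry.
\end{proof}

\section{Discussion}\label{sec:discussion}

The closest work is that of Awad, Booth, Tohm\'e and Rahwan \cite{abtr}, from which we take the model and all the postulates. Besides their impossibility theorems, they give two sufficient conditions on a framework under which plurality voting is collectively rational. Our synchronous frameworks are close to their frameworks of disconnected issues. Theorem~\ref{thm:main} gives conditions that are both necessary and sufficient, and it ranges over all operators satisfying the postulates.

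Other work on a fixed framework studies particular families of operators. Caminada and Pigozzi \cite{cp} obtain \emph{Collective Rationality} by repairing an initial argument-wise outcome, at the price of \emph{Independence}. The rule $\sce_n$ is the initial step of their sceptical operator. Booth, Awad and Rahwan \cite{bar} extend this approach to their interval methods, and Chen and Endriss \cite{ce} study which properties of extensions are preserved by quota rules. We claim no novelty for the five rules as voting rules. What is new is that they exhaust the possibilities, in the sense of Theorem~\ref{thm:main}.

For general sets of feasible evaluations, the existence of non-dictatorial independent operators was studied by Dokow and Holzman \cite{dh1,dh2}, Szegedy and Xu \cite{sx}, and Kirousis, Kolaitis and Livieratos \cite{kkl}. We borrow from \cite{sx,kkl} the method of composing aggregators. The alternative between majority and parity in Lemma~\ref{lem:veto} is familiar from that literature and goes back to Post \cite{post}. Those criteria concern operators defined on all profiles, and they do not address anonymity for a prescribed number of agents. Dietrich and List \cite{dl} prove an impossibility for anonymous operators on a wide class of many-valued problems. They assume a universal domain together with neutrality and monotonicity conditions, which we do not impose. Our short list of rules comes from two features of argumentation: the grounded labelling can always be inserted as a vote, and equation \eqref{eq:complete} yields Lemmas~\ref{lem:odd}--\ref{lem:median}.

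Theorem~\ref{thm:arrow} is in the tradition of Wilson's version of Arrow's theorem without the Pareto principle \cite{wilson}, and its last step is a variant of the usual argument about decisive coalitions \cite{ks}. For operators defined on all profiles, Filmus \cite{filmus} reduces statements of this kind to the case of two agents. The tie-free profiles do not form a product set, so that reduction does not apply to them directly.

Two questions remain open. One is to characterise the frameworks that admit anonymous operators when \emph{Weak Systematicity} is relaxed to \emph{Independence}, so that different arguments may use different rules. The other is to find an analogue of Theorem~\ref{thm:main} when agents must submit preferred labellings. The grounded labelling is then not generally available as a vote, and our proof relies on it throughout.

\begin{thebibliography}{99}\small

\bibitem{abtr} E.~Awad, R.~Booth, F.~Tohm\'e and I.~Rahwan. Judgement aggregation in multi-agent argumentation. \emph{Journal of Logic and Computation}, 27(1):227--259, 2017. Theorem numbers refer to arXiv:1405.6509.

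\bibitem{bar} R.~Booth, E.~Awad and I.~Rahwan. Interval methods for judgment aggregation in argumentation. In \emph{Proceedings of KR}, 2014.

\bibitem{bradymui} Z.~Brady and H.~Mui. Symmetric operations on domains of size at most 4. arXiv:2102.07329, 2021.

\bibitem{caminada} M.~Caminada. On the issue of reinstatement in argumentation. In \emph{Proceedings of JELIA}, pages 111--123, 2006.

\bibitem{cp} M.~Caminada and G.~Pigozzi. On judgment aggregation in abstract argumentation. \emph{Autonomous Agents and Multi-Agent Systems}, 22(1):64--102, 2011.

\bibitem{ce} W.~Chen and U.~Endriss. Aggregating alternative extensions of abstract argumentation frameworks: preservation results for quota rules. In \emph{Proceedings of COMMA}, pages 425--436, 2018.

\bibitem{dl} F.~Dietrich and C.~List. Collective intelligence through aggregation. \emph{Philosophical Transactions of the Royal Society B}, 381(1948):20240454, 2026.

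\bibitem{dt} Y.~Dimopoulos and A.~Torres. Graph theoretical structures in logic programs and default theories. \emph{Theoretical Computer Science}, 170:209--244, 1996.

\bibitem{dh1} E.~Dokow and R.~Holzman. Aggregation of binary evaluations. \emph{Journal of Economic Theory}, 145:495--511, 2010.

\bibitem{dh2} E.~Dokow and R.~Holzman. Aggregation of non-binary evaluations. \emph{Advances in Applied Mathematics}, 45:487--504, 2010.

\bibitem{dung} P.~M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. \emph{Artificial Intelligence}, 77(2):321--357, 1995.

\bibitem{filmus} Y.~Filmus. Aggregation of evaluations without unanimity. arXiv:2502.20428, 2025.

\bibitem{ks} A.~Kirman and D.~Sondermann. Arrow's theorem, many agents, and invisible dictators. \emph{Journal of Economic Theory}, 5:267--277, 1972.

\bibitem{kkl} L.~Kirousis, P.~G. Kolaitis and J.~Livieratos. Aggregation of votes with multiple positions on each issue. arXiv:1505.07737, 2015.

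\bibitem{post} E.~L. Post. \emph{The Two-Valued Iterative Systems of Mathematical Logic}. Princeton University Press, 1941.

\bibitem{sx} M.~Szegedy and Y.~Xu. Impossibility theorems and the universal algebraic toolkit. arXiv:1506.01315, 2015.

\bibitem{wilson} R.~Wilson. Social choice theory without the Pareto principle. \emph{Journal of Economic Theory}, 5:478--486, 1972.

\end{thebibliography}

\end{document}
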